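# Identifiability of the class prior for positive and unlabelled data with arbitrary feature distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study identifiability of the class prior from positive and unlabelled data when the posterior follows a single index model with a known link. Existing results require continuous features or a product support. We allow any distribution of $p$ features and a class of links which contains the logit, probit, log-log, complementary log-log and cauchit links. We prove that almost every parameter is identifiable if and only if the support has at least $p+3$ points, or has a point in the convex hull of the others, or contains a parallelogram. For every parameter, either the model does not restrict the class prior beyond a trivial bound or at most $p$ class priors fit the data. The number $p$ is attained, and the bound holds in all dimensions exactly when the link is a mixture of Box–Cox transformations. Consequently, the slowest rate of estimation of an identifiable class prior from bounded features is $n^{-1/(2p)}$.

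**Keywords** Positive unlabelled learning · Class prior estimation · Identifiability · Total positivity · Discrete features

**Mathematics Subject Classification** 62H30 · 62J12

## 1 Introduction

In positive and unlabelled (PU) learning the class $Y\in\{0,1\}$ is hidden. Some positive examples receive a label ($S=1$), and all other examples remain unlabelled ($S=0$). A medical register is a typical case: a recorded diagnosis confirms a disease, but a missing one does not exclude it. The features $X$ in such a register are often discrete, and many combinations of their values cannot occur. The same problem is studied under the names of misclassified responses (Hausman et al. 1998) and presence-only data (Lele and Keim 2006; Ward et al. 2009). Bekker and Davis (2020) give a survey.

Most PU classifiers need the class prior $\alpha=P(Y=1)$ or, equivalently, the label frequency $c=P(S=1|Y=1)$ (Elkan and Noto 2008). Neither is identifiable without assumptions. Łazęcka et al. (2021, Theorem 1) considered a single index model with a fixed strictly monotone response function and a non-zero slope. They proved that its parameters are identifiable, and that the expected log-likelihood has a unique maximiser, when $P(S=1|X=x)$ is known for all $x\in R^p$. Their proof lets $x$ tend to infinity, so it does not apply to bounded or discrete features.

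More is known for the logit link. Xia and Gustafson (2018) analysed one-sided misclassification and singled out one binary feature as a non-identifiable case. Duan et al. (2021) allowed errors in both classes and found necessary and sufficient conditions when the support of $X$ is a Cartesian product. Models with a logistic labelling probability were treated by Diop et al. (2011) and Furmańczyk et al. (2023). Tomo et al. (2026) extended these results to mixed supports. For a constant label frequency, their result requires a continuous feature with a non-zero coefficient. For general analytic models with $r$ parameters, Sontag (2002) showed that $2r+1$ generically chosen design points suffice. This gives $2p+5$ points here, but says nothing about a prescribed support.

We make three contributions, none of which assumes continuous features, a product support or points in general position. First, we characterise the supports on which almost every parameter is identifiable (Theorem 2, our main result). In particular, *any* $p+3$ affinely spanning points suffice, which is one more than the number of parameters. Secondly, for every parameter we show that the compatible class priors either fill a whole interval or number at most $p$ (Theorem 1), and we find all links for which this bound is valid (Theorem 3). Thirdly, we determine the possible rates of estimation (Theorem 4).

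Section 2 introduces the model and the class of links. Section 3 contains the identifiability results, Sect. 4 shows that the assumption on the link is necessary, Sect. 5 deals with estimation and Sect. 6 concludes.

## 2 Notation and assumptions

Let $\mathcal X\subset R^p$ be the support of $X$. We assume only that $\mathcal X$ is not contained in a hyperplane, which is needed even when $Y$ is observed. Put $z=(1,x^T)^T$ and let $\mathcal A$ be the $(p+1)$-dimensional space of functions $x\mapsto b^Tz$ on $\mathcal X$.

A *response function* $f$ is a continuously differentiable distribution function with $f'>0$. Its inverse $G=f^{-1}$ is the *link*. We assume that $P(Y=1|X=x)=f(t(x))$, where $t(x)=\beta^Tz$ and $\beta=(\beta_0,\beta_{-0}^T)^T$, and that positive examples are labelled completely at random with probability $c\in(0,1]$. Then

$$q(x):=P(S=1|X=x)=cf(t(x)),\qquad \alpha=P(S=1)/c. \tag{1}$$

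Define

$$I=\{d\in(0,1]: q<d\text{ on }\mathcal X\},\qquad g_d=G(q/d),\qquad D=\{d\in I: g_d\in\mathcal A\}. \tag{2}$$

By continuity, a pair $(d,b)$ gives the same law of $(X,S)$ as $(c,\beta)$ if and only if $d\in D$ and $b^Tz=g_d$ on $\mathcal X$. Thus each $d\in D$ determines one vector $b$ and one class prior $P(S=1)/d$. We call $(c,\beta)$ *identifiable* if $D=\{c\}$.

By the information inequality, these pairs $(d,b)$ are exactly the maximisers of the expected log-likelihood

$$\mathbb E\big[S\log(df(b^TZ))+(1-S)\log(1-df(b^TZ))\big],\qquad Z=(1,X^T)^T.$$

Every statement about $D$ below therefore concerns both parts of Theorem 1 of Łazęcka et al. (2021).

We call $\beta$ (or $t$) *saturated* if every function of $t$ belongs to $\mathcal A$. This means that $t$ takes finitely many values and the indicator of each of its level sets is affine on $\mathcal X$. Examples are $\beta_{-0}=0$ and an index which depends on one binary feature only.

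Our assumption on the link is that, for some positive measure $\mu$ on $R$,

$$G'(y)=\int y^{a-1}\mu(da),\qquad 0<y<1. \tag{BC}$$

Thus, up to additive constants, $G$ is a mixture of the Box–Cox transformations $(y^a-1)/a$. For $w>0$ and $0<r<1$ put

$$\gamma(w)=-G(e^{-w}),\qquad \rho=\gamma',\qquad \psi_r(u)=G(rf(u)).$$

Then (BC) reads $\rho(w)=\int e^{-aw}\mu(da)$. For every response function,

$$\psi_r'(u)=\frac{\rho(w-\log r)}{\rho(w)},\qquad w=-\log f(u). \tag{3}$$

**Lemma 1** *(i) The logit, probit, log-log, complementary log-log and cauchit links satisfy (BC).*

*(ii) Under (BC), $\mu$ has infinite support, $f$ and $G$ are analytic, and $\psi_r'>0>\psi_r''$ on $R$.*

*Proof* (i) For the logit, log-log, complementary log-log and cauchit links, $yG'(y)$ equals, respectively,

$$\sum_{k\ge0}y^k,\qquad \int_0^\infty y^a\,da,\qquad \int_0^1(1-y)^{-u}du,\qquad \frac1{\pi y}+\frac2\pi\sum_{k\ge1}(2k-1)\zeta(2k)y^{2k-1}.$$

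The third function has non-negative Taylor coefficients, so all four have the required form.

For the probit link, all derivatives of $H(u)=f(u)/f'(u)=\int_0^\infty e^{ua-a^2/2}da$ are positive. With $u=G(e^{-w})$ we have $\rho(w)=H(u)$ and $du/dw=-H(u)$. Hence $(-1)^k\rho^{(k)}=(H\frac{d}{du})^kH\ge0$ for all $k$. By Bernstein's theorem, such a function is the Laplace transform of a positive measure (Widder 1941, Chapter IV).

(ii) Since $G(1-)=\infty$, the function $\rho$ is unbounded near $0$, so $\mu$ cannot have finite support. A Laplace transform is analytic, and hence so are $G$ and $f$. Finally, $(\log\rho)''(w)$ is the variance of the law proportional to $e^{-aw}\mu(da)$, so it is positive. As $w$ decreases in $u$, (3) gives $\psi_r''<0$. □

## 3 Identifiability of class prior

Throughout this section we assume (BC). We begin with an example showing that it is not enough to have as many distinct probabilities as parameters.

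*Example 1* Take the logit link and $\mathcal X=\{(0,0),(1,0),(0,1),(2,1)\}$. Let $1/q$ equal $12,22,10,34$ at these points. Here $g_d=-\log d-\log(1/q-1/d)$, and the logarithm of a positive vector $(n_1,n_2,n_3,n_4)$ is affine on $\mathcal X$ exactly when $(n_2/n_1)^2=n_4/n_3$. Both $1/q-2=(10,20,8,32)$ and $1/q-7=(5,15,3,27)$ satisfy this equation. So the label frequencies $1/2$ and $1/7$ both fit exactly, and the two class priors differ by a factor of $3.5$.

### 3.1 The number of compatible class priors

The *multiplicity* $\nu(d)$ of $d\in D$ is the supremum of those $k$ for which $g_d,\partial_dg_d,\dots,\partial_d^{k-1}g_d$ all belong to $\mathcal A$. The derivatives are taken for each $x$ separately.

An *affine dependence* is a finitely supported function $\lambda$ on $\mathcal X$ with $\sum_x\lambda(x)h(x)=0$ for all $h\in\mathcal A$. Sum $\lambda$ over each level set of $q$, discard the zero sums, and order the others by the value of $q$. If this list is non-empty, we call $\lambda$ *informative* and denote the number of sign changes in the list by $V(\lambda)$. This number depends only on the observed distribution and not on the link.

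**Theorem 1** *(i) Every informative affine dependence satisfies $\sum_{d\in D}\nu(d)\le V(\lambda)-1$.*

*(ii) If $\beta$ is saturated, then $D=(\max q,1]$. Otherwise $\sum_{d\in D}\nu(d)\le p$. In particular, at most $p$ class priors are then compatible with the law of $(X,S)$.*

*(iii) Let $d_1,\dots,d_k\in(0,1]$ be distinct and let $\nu_1,\dots,\nu_k$ be positive integers with sum $p$. There are a distribution of $X$ with compact support in $R^p$ and a parameter for which $D=\{d_1,\dots,d_k\}$ and $\nu(d_j)=\nu_j$. The support can be infinite or have any finite size of at least $p+2$.*

Part (i) is a rule of signs of Descartes' type. Each element of $D$ places a new function of $q$ in $\mathcal A$, and enough such functions can reproduce the signs of $\lambda$, which is impossible. The following lemma is a form of the classical total positivity of Laplace transforms (Karlin 1968). We include its proof for completeness.

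**Lemma 2** *Let $s_1<\dots<s_k$ and $\nu_1+\dots+\nu_k=M$. If*

$$h(y)=A+\sum_{j=1}^k\sum_{l=0}^{\nu_j-1}A_{jl}\,\gamma^{(l)}(y+s_j),\qquad y>-s_1, \tag{4}$$

*and not all $A_{jl}$ vanish, then $h'$ has at most $M-1$ zeros.*

*Proof* We have $h'(y)=\int e^{-ay}K(a)\mu(da)$, where $K(a)=\sum_{j,l}A_{jl}(-a)^le^{-as_j}$. By the usual induction with Rolle's theorem, a non-zero exponential polynomial of this form has at most $M-1$ real zeros, counted with multiplicity. Let $K$ change sign at $e\le M-1$ points.

Suppose that $h'$ vanishes at distinct $y_1,\dots,y_M$. Choose a non-zero combination $J(a)$ of $e^{-ay_1},\dots,e^{-ay_{e+1}}$ which vanishes at those $e$ points. By the same count, these zeros of $J$ are simple and there are no others. So $JK$ has constant sign and finitely many zeros, whereas $\int JK\,d\mu=0$. This is impossible because $\mu$ has infinite support. □

*Proof of Theorem 1* (i) Write $V=V(\lambda)$. Since $\sum_x\lambda(x)=0$, we have $V\ge1$. Put $y(x)=-\log q(x)$, so that $g_d=-\gamma(y+\log d)$.

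Suppose that $\sum_{d\in D}\nu(d)\ge V$. Choose $d_j\in D$ and $1\le\nu_j\le\nu(d_j)$ with $\sum_j\nu_j=V$, and let $s_j=\log d_j$. Every function (4), evaluated at $y(x)$, then belongs to $\mathcal A$.

Choose $V$ values of $y$ which separate the consecutive blocks of equal signs in the list defining $V$. As (4) has $V+1$ coefficients, some non-trivial $h$ vanishes at these values, and not all of its $A_{jl}$ are zero. Rolle's theorem gives $V-1$ zeros of $h'$ strictly between them, and Lemma 2 allows no more. Hence $h$ changes sign at the chosen values and has no other zeros. It follows that $\sum_x\lambda(x)h(y(x))\neq0$, a contradiction.

(ii) The saturated case follows from (2). Otherwise some function $h(t)$ is not in $\mathcal A$. Interpolate it by an affine function at $p+1$ affinely independent points of $\mathcal X$, and choose a further point at which the two functions differ. The affine dependence $\lambda$ of these $p+2$ points does not annihilate $h(t)$, so it is informative. Since $V(\lambda)\le p+1$, the bound follows from (i).

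(iii) Let $Q$ be a random variable whose support is a compact subset of $(0,\min_jd_j)$ with at least $p+2$ points. Let the coordinates of $X$ be $\partial_d^lG(Q/d)|_{d=d_j}$ for $0\le l<\nu_j$. By Lemma 2, a non-trivial affine combination of them vanishes for at most $p$ values of $Q$. So $\mathcal X$ is not contained in a hyperplane.

Take $c=d_1$ and $t=G(Q/d_1)$. Then $q=Q$, and $d_j\in D$ with $\nu(d_j)\ge\nu_j$. The index takes more than $p+1$ values, so it is not saturated. Now (ii) gives the assertion. □

### 3.2 Supports which identify the class prior

We now ask when $D$ is a single point. Theorem 1(iii) shows that exceptional parameters may exist even on an infinite support. It is therefore natural to consider almost all parameters, as is usual for latent variable models (Allman et al. 2009).

**Theorem 2** *(i) Suppose that at least one of the following conditions holds:*

- *(a) $\mathcal X$ has at least $p+3$ points;*
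- *(b) some point of $\mathcal X$ lies in the convex hull of the others;*
- *(c) $\mathcal X$ contains distinct points with $x_1+x_2=x_3+x_4$.*

*Then for Lebesgue almost every $\beta$, the parameter $(c,\beta)$ is identifiable for all $c\in(0,1]$.*

*(ii) If none of (a)–(c) holds, then for every $c<1$ there is a non-empty open set of $\beta$ for which $(c,\beta)$ is not identifiable.*

*(iii) If some point of $\mathcal X$ lies in the interior of its convex hull, then every $(c,\beta)$ with $\beta_{-0}\ne0$ is identifiable and $\nu(c)=1$. If $|\mathcal X|=p+2$, this condition is also necessary for identifiability of all such parameters.*

The main difficulty is case (a). Two equivalent parameters have indices $t$ and $\psi_r(t)$, both in $\mathcal A$. On $p+3$ points the condition $\psi_r(t)\in\mathcal A$ consists of two equations for one unknown $r$. We must show that no arrangement of the points makes one equation redundant. The next lemma does this by showing that the graph of $\psi_r$ would otherwise be a parabola. Products and functions of vectors are taken coordinatewise.

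**Lemma 3** *Let $\psi:R\to R$ be analytic with $\psi'>0>\psi''$. Let $\mathcal A\subset R^N$ be a subspace of dimension $p+1$ containing the constant vectors, where $N\ge p+3$. There is no non-empty $p$-dimensional analytic submanifold $\Sigma\subset\mathcal A$ such that every $t\in\Sigma$ has distinct coordinates and satisfies $\psi(t)\in\mathcal A$.*

*Proof* Take a counterexample with the smallest $p$. By strict concavity, $1,t,\psi(t)$ are linearly independent, so $p\ge2$.

The space $\mathcal A$ contains no coordinate vector. Indeed, deleting that coordinate would map $\mathcal A$ onto a $p$-dimensional subspace of $R^{N-1}$. This map has rank at least $p-1$ on $\Sigma$, so the image of $\Sigma$ would contain a smaller counterexample. Below we shrink $\Sigma$ whenever convenient.

*Step 1: the form of $\mathcal A$.* For $t\in\Sigma$, the vector $m=\psi'(t)$ has distinct coordinates. Let $\Pi_j=\{P(m):\deg P\le j\}$, with $\Pi_j=\{0\}$ for $j<0$. Since $N\ge p+3$, a polynomial of degree at most $p+2$ is determined by $P(m)$. Consequently

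$$h\,\Pi_j\subset\Pi_l,\quad j\ge0,\quad l\le p+1\quad\Longrightarrow\quad h\in\Pi_{l-j}. \tag{5}$$

Otherwise, multiplying $h$ by a power of $m$ would give an element of $\Pi_l$ of exact degree $l+1$.

The tangent space $\mathcal T$ of $\Sigma$ at $t$ is a hyperplane of $\mathcal A$. Differentiating $\psi(t)\in\mathcal A$ gives $m\mathcal T\subset\mathcal A$. Impose on $v\in\mathcal A$ the successive conditions $v\in\mathcal T$, $mv\in\mathcal T,\dots,m^{p-1}v\in\mathcal T$. Each is one linear equation, so there is a solution $v\ne0$. It satisfies $v\Pi_{p-1}\subset\mathcal T$ and $v\Pi_p\subset\mathcal A$.

The vector $v$ has more than $p+1$ non-zero coordinates, since otherwise interpolation would produce a coordinate vector in $\mathcal A$. Comparing dimensions, we obtain

$$\mathcal A=v\,\Pi_p,\qquad \mathcal T=v\,\Pi_{p-1}. \tag{6}$$

As $1\in\mathcal A$, no coordinate of $v$ vanishes. By (5), the space $\{\tilde v:\tilde v\Pi_p\subset\mathcal A\}$ is one-dimensional. Hence $v$ can be chosen to depend analytically on $t$.

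*Step 2: second derivatives.* Second derivatives of $t$ in local coordinates on $\Sigma$ belong to $\mathcal A$. Differentiating $\psi(t)\in\mathcal A$ twice therefore gives

$$\psi''(t)\,v^2\,\Pi_{2p-2}\subset\mathcal A+m\mathcal A=v\,\Pi_{p+1}.$$

By (5), $\psi''(t)v\in\Pi_{3-p}$. Since this vector is non-zero, $p\in\{2,3\}$.

The differential of $t\mapsto m$ maps $\mathcal T$ bijectively onto $\psi''(t)v\,\Pi_{p-1}$. So we may define a vector field $\xi$ on $\Sigma$ by prescribing the derivative $\xi m$ in this space. If $\eta$ is defined on the range of $\psi'$ by $\eta(\psi')=\psi'''/(\psi'')^2$, then

$$\xi\log|\psi''(t)|=\eta(m)\,\xi m. \tag{7}$$

Suppose that $\xi m\in am^2+\Pi_1$ for a scalar $a$. The space $\mathcal A$ is fixed, so differentiating $vm^j\in\mathcal A$ gives

$$(\xi\log|v|)\,m^j+jm^{j-1}\xi m\in\Pi_p,\qquad 0\le j\le p.$$

The cases $j<p$ and (5) show that $\xi\log|v|\in\Pi_1$. The case $j=p$ then yields

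$$\xi\log|v|\in-pam+\Pi_0. \tag{8}$$

*Step 3: the case where $\psi''(t)v\in\Pi_0$ on all of $\Sigma$.* Rescale $v$ so that $\psi''(t)v=1$. Apply (7) and (8) to the fields with $\xi m=1$ and $\xi m=m$. They show that both $\eta(m)$ and $m\eta(m)$ lie in $\Pi_0$, whence $\eta(m)=0$. Each coordinate of $m$ varies over an interval, so $\psi'''\equiv0$ by analyticity. This is impossible, because a strictly concave quadratic is not increasing on $R$.

*Step 4: the remaining case.* Now $p=2$. After shrinking $\Sigma$ and rescaling $v$, we have

$$\psi''(t)v=w:=m-m_*,$$

where $m_*$ is a scalar analytic function on $\Sigma$. The coordinates of $w$ are distinct and non-zero. Define fields by $\xi_1m=w$ and $\xi_2m=w^2$, and put $\kappa=-\xi_1m_*$. These fields span the tangent spaces.

Since $\log|\psi''(t)|=\log|w|-\log|v|$, formulas (7) and (8) give scalars $A,B$ with

$$\eta(m)w=A+\frac{\kappa}{w},\qquad \eta(m)w^2=3w+B-\frac{\xi_2m_*}{w}.$$

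The vectors $w,1,1/w$ are linearly independent. Thus $A=3$ and $\xi_2m_*=0$, so that

$$\eta(m)=\frac3w+\frac{\kappa}{w^2},\qquad \xi_1w=w+\kappa,\qquad \xi_2w=w^2. \tag{9}$$

The field $\xi_2-w_i\xi_1$ annihilates $m_i$ and sends $w_i$ to $-\kappa w_i$. Applying it to the $i$th coordinate of the first equation in (9), we get

$$0=\frac{3\kappa-\xi_1\kappa}{w_i}+\frac{2\kappa^2+\xi_2\kappa}{w_i^2}\qquad\text{for all }i.$$

Hence $\xi_1\kappa=3\kappa$ and $\xi_2\kappa=-2\kappa^2$.

By (9), $(\xi_1\xi_2-\xi_2\xi_1)m=w^2+2\kappa w$, and therefore $\xi_1\xi_2-\xi_2\xi_1=\xi_2+2\kappa\xi_1$. Applying both sides to $\kappa$ gives $-6\kappa^2=4\kappa^2$. So $\kappa=0$ and $m_*$ is locally constant.

Integrating (9), we find $\psi''=C(\psi'-m_*)^3$ with $C\neq0$ on an interval, and hence on $R$. As $\psi''$ does not vanish, $(\psi'-m_*)^{-2}$ is then a positive function on $R$ with constant derivative $-2C$. This is a contradiction. □

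*Proof of Theorem 2* (i) Assume (a). Restrict all functions to $p+3$ affinely spanning points of $\mathcal X$, and identify $\beta$ with $t\in\mathcal A\subset R^{p+3}$. The set $\mathcal A^\circ$ of vectors with distinct coordinates is open and has full measure in $\mathcal A$. The set

$$\mathcal Z=\{(r,t)\in(0,1)\times\mathcal A^\circ:\psi_r(t)\in\mathcal A\}$$

is real analytic, so it is a countable union of analytic submanifolds (Bierstone and Milman 1988).

Suppose that one of them has dimension at least $p+1$. On it, $r$ is either locally constant or has a non-zero differential somewhere. In both cases a slice with fixed $r$ contains a $p$-dimensional submanifold, contrary to Lemma 3. So all these submanifolds have dimension at most $p$, and the images of $\mathcal Z$ under $(r,t)\mapsto t$ and $(r,t)\mapsto\psi_r(t)$ are null sets in $\mathcal A$.

Now let $t\in\mathcal A^\circ$ and $cf(t)=df(u)$, where $u\in\mathcal A$ and $d\ne c$. Then $u\in\mathcal A^\circ$, and either $u=\psi_{c/d}(t)$ or $t=\psi_{d/c}(u)$. Thus $t$ lies in one of the two null sets, which do not depend on $c$.

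Under (b) or (c), use the corresponding affine dependence $\lambda$. For almost every $\beta$, the index takes distinct values on the support of $\lambda$. In case (b) one of the two signs occurs only once, so $V(\lambda)\le2$. In case (c) the pairs $t(x_1),t(x_2)$ and $t(x_3),t(x_4)$ have the same midpoint, so one lies inside the other and $V(\lambda)=2$. Theorem 1(i) gives $D=\{c\}$.

(ii) If $|\mathcal X|=p+1$, every $\beta$ is saturated. So let $|\mathcal X|=N=p+2$. Then $\mathcal A=\lambda^\perp$ for an affine dependence $\lambda$. Since (b) fails, $\lambda$ has at least two positive and two negative entries. For $t\in\mathcal A$ put

$$\Gamma_t(r)=\sum_{i=1}^N\lambda_i\psi_r(t_i),\qquad c<r<1.$$

A zero $r$ of $\Gamma_t$ gives $c/r\in D\setminus\{c\}$. Let $O_+$ and $O_-$ be the open sets of $t$ for which $\Gamma_t$ takes a positive and a negative value, respectively. It suffices to show that they intersect.

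Suppose that they are disjoint. By Theorem 1(ii), they then partition $\mathcal A\setminus\mathcal S$, where $\mathcal S$ is the set of saturated $t$. Choose a non-zero $t^-\in\mathcal A$ supported on two coordinates with $\lambda_i>0$. Strict concavity of $\psi_r$ gives $\pm t^-\in O_-$. Two negative entries similarly give $\pm t^+\in O_+$.

The set $\mathcal S$ is a finite union of subspaces. Each consists of the vectors which are constant on the blocks of a partition of $\{1,\dots,N\}$ into blocks with zero $\lambda$-sum, and its dimension is the number of blocks. If $\lambda$ has $k\ge4$ non-zero entries, there are at most $N-\lceil k/2\rceil\le N-2$ blocks. Such a subspace is a hyperplane of $\mathcal A$ only if $k=4$, the non-zero entries form two blocks of opposite numbers, and all other blocks are singletons. Two different partitions of this kind exist only in case (c).

Therefore $\mathcal S$ consists of at most one hyperplane and finitely many subspaces of codimension at least two. The latter do not disconnect an open half-space. So $t^-$ lies in the same component of $\mathcal A\setminus\mathcal S$ as $t^+$ or $-t^+$, a contradiction.

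(iii) Let $x_0$ be the interior point and choose $x_1\in\mathcal X$ with $t(x_1)\ne t(x_0)$. For small $\varepsilon>0$, the point $x_0+\varepsilon(x_0-x_1)$ lies in the convex hull of $\mathcal X$. Hence $x_0$ is a convex combination of support points in which $x_1$ has positive weight. The resulting dependence is informative and is negative only at $x_0$. So $V(\lambda)\le2$ and Theorem 1(i) applies.

Conversely, let $|\mathcal X|=p+2$ and let all parameters with $\beta_{-0}\ne0$ be identifiable. No non-empty proper subset of $\mathcal X$ has zero $\lambda$-sum, since its indicator would be a non-constant saturated index. This excludes both (c) and zero entries of $\lambda$. By (ii), condition (b) holds. So one point is a convex combination of all the others with positive weights, and it is interior. □

*Remark 1* For a product support, Theorem 1 gives a complete answer for every parameter. If two slopes are non-zero, a rectangle gives $V(\lambda)=2$. If a feature with a non-zero slope takes three values, three collinear points do the same. In all other cases $\beta$ is saturated. This is the counterpart, for one-sided errors and all links satisfying (BC), of the criterion of Duan et al. (2021). Example 1 shows that the criterion fails for other supports.

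*Remark 2* For the logit link and integer-valued features, the vectors $e^{-t}$ parametrise a toric variety, and two equivalent parameters give a line which meets it in three points. The threshold $p+3$ then corresponds to the classical trisecant lemma (see Chiantini and Ciliberto 2002). Lemma 3 replaces that algebraic argument for general links and supports.

## 4 Necessity of the assumption on the link

Łazęcka et al. (2021) need only monotonicity of $f$, because their support is $R^p$. For bounded supports some further assumption is unavoidable. For instance, the Laplace distribution function equals $e^u/2$ for $u\le0$, so $D\supset[c,1]$ whenever $t\le0$ on $\mathcal X$. The next result gives the exact conditions.

**Theorem 3** *Let $f$ be any response function.*

*(i) The bound $|D|\le p$ holds for all $p$, all supports and all non-saturated parameters if and only if (BC) holds.*

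*(ii) All parameters with $\beta_{-0}\neq0$ are identifiable on every support having a point in the interior of its convex hull if and only if $\log\rho$ is strictly convex.*

For (i) we show that a vanishing Hankel determinant would produce a support with too many compatible priors. We then use the Bernstein–Widder theorem (Akhiezer 1965, Chapter 5). It states that if $\rho$ is continuous on $(0,\infty)$ and all matrices $[\rho(w_i+w_j)]$ with $w_i>0$ are positive semi-definite, then $\rho(w)=\int e^{-aw}\mu(da)$ for a positive measure $\mu$ on $R$.

*Proof* (i) Sufficiency is Theorem 1(ii). For necessity, fix $h>0$ and put

$$\delta(w)=\gamma(w+h)-\gamma(w),\qquad \Delta_k(w)=\det\big[\delta(w+(i+j)h)\big]_{i,j=0}^{k-1}.$$

Suppose that $\Delta_k(w)=0$ for some $w>0$. Let $y_i=w+(k+i)h$ for $0\le i\le k$, and $s_j=(j-k)h$ for $0\le j<k$. Subtracting consecutive coordinates shows that the vectors $1$ and $(\gamma(y_i+s_j))_i$, $0\le j<k$, are linearly dependent. They span a space of dimension $p+1\le k$, where $p\ge1$.

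Complete $1$ to a basis of this space, and use the other basis vectors as the coordinates of $k+1$ points in $R^p$. These points are distinct because $\gamma$ is injective. With $c=e^{s_0}$ and $t_i=-\gamma(y_i+s_0)$ we have $q_i=e^{-y_i}$. The index takes $k+1>p+1$ values, so it is not saturated. Yet $D$ contains the $k>p$ numbers $e^{s_j}$. Therefore $\Delta_k$ never vanishes.

Clearly $\Delta_1>0$. As $w\downarrow0$, we have $\delta(w)\to\infty$ and

$$\Delta_k(w)=\delta(w)\Delta_{k-1}(w+2h)+O(1).$$

By induction and continuity, all $\Delta_k$ are positive. So the matrices defining them are positive definite. Taking $w=2h$ and principal submatrices, we see that $[\delta(w_i+w_j)]$ is positive definite for distinct positive multiples $w_i$ of $h$.

For fixed rational $w_i$, divide by $h$ and let $h\to0$ through common divisors of the $w_i$. This shows that $[\rho(w_i+w_j)]$ is positive semi-definite. By continuity the same holds for all $w_i>0$, and (BC) follows.

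(ii) By (3), $\log\rho$ is strictly convex if and only if every $\psi_r$ is strictly concave. Assume this. Two distinct equivalent parameters have non-constant indices $u$ and $\psi_r(u)$, both in $\mathcal A$. This contradicts the strict Jensen inequality for the convex combination constructed in the proof of Theorem 2(iii).

Conversely, identifiability on all three-point supports in $R$ implies that the graph of $\psi_r$ has no three collinear points. Its second divided differences then have constant sign, so it is strictly convex or strictly concave. It is increasing and bounded above by $G(r)$, so it is concave. □

## 5 Estimating the class prior

Let $(X_i,S_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1). Let $(\hat c,\hat\beta)$ maximise the likelihood over a compact set $\Theta\subset(0,1]\times R^{p+1}$ containing $(c,\beta)$, and put $\hat\alpha=n^{-1}\sum_iS_i/\hat c$.

**Theorem 4** *Assume (BC). Let $\mathcal X$ be bounded, let $(c,\beta)$ be identifiable, and put $\nu=\nu(c)$.*

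*(i) We have $\nu\le p$, and both $\hat c-c$ and $\hat\alpha-\alpha$ are $O_P(n^{-1/(2\nu)})$.*

*(ii) There are $\delta>0$ and parameters $(c_n,\beta_n)\to(c,\beta)$ such that, for large $n$, every estimator of the class prior has error at least $\delta n^{-1/(2\nu)}$ with probability at least $1/4$ under $(c,\beta)$ or under $(c_n,\beta_n)$. The law of $X$ is the same in both cases.*

*(iii) For every $p$ and $c$ there is an identifiable model with bounded support and $\nu=p$.*

Rates of the form $n^{-1/(2\nu)}$ are familiar from models with singular information (Rotnitzky et al. 2000). The new point is the sharp bound on $\nu$ in terms of the number of features.

*Proof* The bound $\nu\le p$ and part (iii) follow from Theorem 1.

As $\mathcal X$ is compact, $g_d$ is well defined and smooth for $d$ near $c$. Let $b(d)^Tz$ be its $L^2(P_X)$ projection on $\mathcal A$. By Taylor's formula and the definition of $\nu$,

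$$b(d)^Tz-g_d=(d-c)^\nu h_d,$$

where $h_d$ is smooth in $d$ uniformly on $\mathcal X$, and $h_c$ is non-zero and orthogonal to $\mathcal A$. Since $q=df(g_d)$, for $\theta=(d,b)$ near $(c,\beta)$ we obtain

$$df(b^Tz)-q(x)=e(\theta)^TW_\theta(x), \tag{10}$$

where

$$e(\theta)=\begin{pmatrix}(d-c)^\nu\\ b-b(d)\end{pmatrix},\qquad W_\theta=\Big(d\int_0^1f'\big(g_d+u(b^Tz-g_d)\big)du\Big)\begin{pmatrix}h_d\\ z\end{pmatrix}.$$

The matrix $\mathbb EW_\theta W_\theta^T$ is positive definite at $(c,\beta)$, and hence uniformly so on a small closed ball $B$ around this point.

(i) Write $P_n$ for the sample mean and put $\epsilon=(S-q)/(q(1-q))$. Bounded classes of functions which are uniformly Lipschitz in a bounded finite-dimensional parameter are Donsker (van der Vaart 1998, Example 19.7). Hence the mean log-likelihood converges uniformly on $\Theta$, and $\hat\theta=(\hat c,\hat\beta)$ is consistent by identifiability. For the same reason, $\sup_B|P_n\epsilon W_\theta|=O_P(n^{-1/2})$ and $P_nW_\theta W_\theta^T$ converges uniformly on $B$.

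The second derivative of the Bernoulli log-likelihood in the success probability is at most $-1$. When $\hat\theta\in B$, comparison of the likelihoods at $\hat\theta$ and $(c,\beta)$ therefore gives

$$0\le e(\hat\theta)^TP_n\epsilon W_{\hat\theta}-\tfrac12\,e(\hat\theta)^T\big(P_nW_{\hat\theta}W_{\hat\theta}^T\big)e(\hat\theta).$$

Thus $|\hat c-c|^\nu\le|e(\hat\theta)|=O_P(n^{-1/2})$. The assertion for $\hat\alpha$ follows from (1).

(ii) For $\nu\ge2$, take $c_n=c-\varepsilon n^{-1/(2\nu)}$ and $\beta_n=b(c_n)$. By (10), $q$ changes by at most $C\varepsilon^\nu n^{-1/2}$, uniformly on $\mathcal X$. By (1), the class prior changes by an amount of exact order $n^{-1/(2\nu)}$. For $\nu=1$, both statements hold if we keep $c$ and add $\varepsilon n^{-1/2}$ to the intercept.

As $q$ is bounded away from $0$ and $1$, the Kullback–Leibler divergence between the two laws of the sample is at most $C'\varepsilon^{2\nu}$. For small $\varepsilon$, Pinsker's inequality bounds their total variation distance by $1/2$. So under at least one of the two laws, any estimator misses the class prior by at least half the distance between the two priors with probability at least $1/4$. □

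## 6 Conclusions and future work

For the five standard links, identifiability of almost all parameters depends only on the affine geometry of the support. It holds on every support with $p+3$ or more points, and on $p+2$ points exactly in cases (b) and (c) of Theorem 2. A single support point in the interior of the convex hull identifies all parameters with a non-zero slope and, for bounded features, gives the rate $n^{-1/2}$. In every non-saturated case the expected log-likelihood has at most $p$ maximisers.

These results assume that the link is known and correct. They do not remove the sensitivity to misspecification stressed by Hastie and Fithian (2013). Two questions remain open. One is to describe all supports with more than $p+2$ points on which every parameter with a non-zero slope is identifiable. The other is whether a threshold like that of Theorem 2 holds when both classes are misclassified.
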